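# Asymptotically sharp free-sampling intervals for linear systems of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input-output model of an aperiodically sampled linear plant is valid when a determinant formed from its modes and the sampling instants is non-zero. Real plants of order $n\ge2$ with all their poles in a disc of radius $\rho$ are considered. It is proved that any $n$ distinct instants spanning less than $L_n/\rho$ are admissible, where $L_n>n/2$ is given by an elementary equation. The longest interval that serves for all such plants is shown to have length $(n/2+\Theta(n^{1/3}))/\rho$. The classical guarantee for this class is $\pi/\rho$ at every order. The proof rests on an inequality for the number of zeros of a holomorphic function in a disc. The same inequality gives an asymptotically sharp bound on the number of periodic samples that may be lost, for real discrete-time plants whose poles lie in a disc in the open right half-plane.

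## 1. Introduction

Fúster-Sabater and Guillén [1] described an aperiodically sampled plant of order $n$ by a difference equation whose coefficients depend on the sampling periods. These coefficients have a common denominator $\Delta$, and the instants must be chosen so that $\Delta\neq0$. The same condition allows the state of a minimal realization to be recovered from $n$ output samples. One therefore wants intervals, as long as possible, in which the instants can be placed freely.

The classical interval, used by Troch [2], has length $\pi/\omega$, where $\omega$ is the largest imaginary part of a pole. Later criteria [3, 4] allow longer intervals, but require more than $n$ samples. The geometric analysis in [1] enlarges the admissible set for orders two and three. For large orders it leaves the designer with the classical interval.

The same question is studied in approximation theory under the name of *critical length*. That length can be computed numerically for a given plant [5], and it is known for the denominators $s^{n-2}(s^2+1)$ [6]. For $(s^2+1)^{n/2}$ a Bessel zero was conjectured in [7]; see also [8]. In another direction, $\Delta$ is proportional to a Vandermonde product times a Harish-Chandra–Itzykson–Zuber integral. The expansion of this integral stated in Novak's preprint [9] implies a free interval of length $\varepsilon n/\rho$ for large $n$, with an unspecified $\varepsilon>0$.

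Here the extremal problem is solved asymptotically, with explicit bounds at every order. For real plants of order $n\ge2$ with poles in a disc of radius $\rho$, it is shown that

(*a*) all choices of $n$ distinct instants spanning less than $L_n/\rho$ are admissible, where $L_n=n/2+1.115\ldots n^{1/3}+O(1)$;

(*b*) this fails for some plant if $L_n$ is replaced by any number larger than a Bessel zero $U_n=n/2+1.472\ldots n^{1/3}+O(1)$.

In particular, the model is valid whenever the mean of every $n-1$ consecutive periods is at most $1/(2\rho)$, however unequal they are. No constant larger than $1/2$ has this property at all orders. The exact position of the optimum between $L_n$ and $U_n$ is not determined for $n\ge3$.

Notation is fixed in §2, and the zero-counting inequality is proved in §3. Statements (*a*) and (*b*) are obtained in §4. Periodic sampling with lost samples is treated in §5, and §6 contains the conclusions.

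## 2. Basic assumptions

The plant is linear, time-invariant and single-input/single-output. Its transfer function is strictly proper, with monic denominator $P$ of degree $n\ge2$. Unless otherwise stated,

(i) $P$ has real coefficients;

(ii) the zeros of $P$ lie in a closed disc of radius $\rho>0$.

Multiple and unstable poles are allowed.

Let $D=d/dt$, and let $\varphi_1,\dots,\varphi_n$ be a real fundamental system of $P(D)y=0$. Instants $t_1<\dots<t_n$ are called *admissible* if

$$
\Delta(t_1,\dots,t_n)=\det[\varphi_l(t_j)]\neq0 .
$$

Equivalently, no non-zero solution vanishes at all of them. The model of [1] for impulse inputs,

$$
y_k=\sum_{j=1}^{n}f_j^k\,y_{k-j}+\sum_{j=0}^{n-1}g_j^k\,u_{k-j}, \tag{1}
$$

is valid at time $t_k$ when $t_{k-n},\dots,t_{k-1}$ are admissible.

The *free-sampling length* $\ell(P)$ is the infimum of $t_n-t_1$ over all choices that are not admissible. It is infinite if there are none. The quantity to be estimated is

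$$
\ell_n=\inf\ \rho\,\ell(P),
$$

the infimum being taken over all $P$ and all discs satisfying (i) and (ii).

Let $\beta_n\in(0,\pi/2)$ be the solution of $\tan\beta_n-\beta_n=\pi/n$, and let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$. We put

$$
L_n=\frac{n}{2\cos\beta_n},\qquad U_n=j_{\lceil n/2\rceil-1/2}. \tag{2}
$$

The following classical result of Pólya [10] will be needed. Suppose that $y_1,\dots,y_n$ are real solutions of $P(D)y=0$, and that none of the Wronskians $W(y_1,\dots,y_d)$, $1\le d\le n$, vanishes on an open interval. Then on that interval

$$
P(D)=a_n\,D\,a_{n-1}\,D\cdots a_1\,D\,a_0, \tag{3}
$$

where the $a_j$ denote multiplication by smooth real functions without zeros. By Rolle's theorem, a factorization (3) implies that every non-zero real solution has at most $n-1$ zeros on the interval.

## 3. Zero-counting technique

### 3.1 Key ideas

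The roles of the poles and of the instants will be exchanged. In §4 it is shown that a vanishing Wronskian produces a function $p(s)e^{ts}-q(s)$, with polynomials $p$ and $q$, which vanishes at all $n$ poles. A derivative of suitable order $m$ removes $q$. We must therefore compare the zeros of a function with the behaviour of its $m$th derivative.

The comparison uses the total variation of the argument along a circle, as in the work of Voorhoeve [11] and of Khovanskii and Yakovenko [12]. The essential point is to take all $m$ derivatives in one step. On the unit circle, after multiplication by suitable powers of the variable, the $m$th derivative becomes a real differential operator, and a periodic Rolle theorem applies to it without any loss of zeros.

Periodic Rolle theorems of this kind are due to Nguyen Thi Thien Hoa [13]; see also Novikov [14]. The version needed here is proved in full, using trigonometric divided differences and the knot-insertion argument of spline theory [15].

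### 3.2 A Rolle inequality on the circle

**Lemma 1.** *Let $m\ge1$, and let $F$ be holomorphic near the closed unit disc, with $N\ge m$ zeros in the open disc, counted with multiplicity. Suppose that $F$ and $F^{(m)}$ have no zeros on the unit circle, and put*

$$
\Psi(\theta)=\frac{i^m}{m!}\,e^{i(m+1)\theta/2}F^{(m)}(e^{i\theta}).
$$

*Then*

$$
\int_0^{2\pi}\bigl|(\arg\Psi)'\bigr|\,d\theta\ \ge\ (2N-m+1)\,\pi . \tag{4}
$$

*Proof.* Put $M=2N-m+1$, so that $M\ge m+1$, and let

$$
\Phi(\theta)=e^{-i(m-1)\theta/2}F(e^{i\theta}).
$$

By the argument principle, a continuous argument of $\Phi$ increases by $M\pi$ when $\theta$ increases by $2\pi$.

*Step 1: divided differences.* With square brackets denoting the usual divided difference, define

$$
\Gamma(x_0,\dots,x_m)=i^m e^{i(x_0+\dots+x_m)/2}\,F[e^{ix_0},\dots,e^{ix_m}].
$$

This function is smooth and symmetric on $\mathbb R^{m+1}$, and $\Gamma(\theta,\dots,\theta)=\Psi(\theta)$. Since $e^{ix}-e^{iy}=2i\,e^{i(x+y)/2}\sin\frac{x-y}{2}$, we have

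$$
\Gamma(x_0,\dots,x_m)=\sum_{j=0}^m\frac{\Phi(x_j)}{\prod_{l\ne j}2\sin\frac{x_j-x_l}{2}}
\qquad(x_0<\dots<x_m<x_0+2\pi). \tag{5}
$$

The $j$th denominator has sign $(-1)^{m-j}$.

Now take $m+2$ points $x_0<\dots<x_{m+1}<x_0+2\pi$, and let $\Gamma_r$ be the value of $\Gamma$ when $x_r$ is omitted. By (5), $\Gamma_r=\sum_j c_j\sin\frac{x_j-x_r}{2}$, with coefficients $c_j$ that do not depend on the index $r$. Thus the $\Gamma_r$ are the values at $x=x_r$ of a single linear combination of $\cos(x/2)$ and $\sin(x/2)$. Interpolation at the two extreme points gives

$$
\sin\tfrac{x_{m+1}-x_0}{2}\;\Gamma_r
=\sin\tfrac{x_r-x_0}{2}\;\Gamma_{m+1}+\sin\tfrac{x_{m+1}-x_r}{2}\;\Gamma_0 . \tag{6}
$$

For $1\le r\le m$ all three sines are positive.

*Step 2: an alternating mesh.* Fix a real number $\gamma$. A *mesh* is a strictly increasing sequence $(x_j)_{j\in\mathbb Z}$ with $x_{j+K}=x_j+2\pi$ for some $K\ge m+1$. For a given mesh, put

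$$
\delta_j=\operatorname{Re}\bigl(e^{-i\gamma}\,\Gamma(x_j,\dots,x_{j+m})\bigr).
$$

Then $\delta_{j+K}=(-1)^{m+1}\delta_j=(-1)^M\delta_j$. Call the mesh *alternating* if there is a strictly increasing sequence of indices $b(\nu)$, $\nu\in\mathbb Z$, such that

$$
b(\nu+M)=b(\nu)+K,\qquad (-1)^\nu\,\delta_{b(\nu)}>0 .
$$

Let $x_\nu$ be the least $\theta$ at which the continuous argument of $\Phi$ equals $\gamma+(\nu+m)\pi$. These points form a mesh with $K=M$. In the expression of $\delta_\nu$ given by (5), every term has sign $(-1)^\nu$. This mesh is therefore alternating.

*Step 3: refinement.* Add to an alternating mesh one new point, together with its translates by multiples of $2\pi$. Denote the new differences by $\delta'$, and the new index of the old point $x_j$ by $j'$.

An old interval $[x_j,x_{j+m}]$ is shorter than $2\pi$, so it contains at most one new point. If it contains none, then $\delta_j=\delta'_{j'}$. If it contains one, (6) expresses $\delta_j$ as a combination of $\delta'_{j'}$ and $\delta'_{j'+1}$ with positive coefficients.

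We can therefore choose $c(\nu)\in\{b(\nu)',\,b(\nu)'+1\}$, compatibly with the period, so that $(-1)^\nu\delta'_{c(\nu)}>0$. We have

$$
c(\nu)\le b(\nu)'+1\le b(\nu+1)'\le c(\nu+1),
$$

and $c(\nu)\ne c(\nu+1)$ because the two signs differ. The refined mesh is again alternating. Hence there are arbitrarily fine alternating meshes.

*Step 4: passage to the limit.* Let $v=\operatorname{Re}(e^{-i\gamma}\Psi)$. For almost every $\gamma$ all zeros of $v$ are simple, because the critical values of $\arg\Psi$ form a null set. Take such a $\gamma$. As the mesh width tends to zero, the smoothness and symmetry of $\Gamma$ give, uniformly in $j$,

$$
\delta_j=v(x_j)+o(1),\qquad
\frac{\delta_{j+1}-\delta_j}{x_{j+m+1}-x_j}=\frac{v'(x_j)}{m+1}+o(1).
$$

On a sufficiently fine mesh, $\delta_j$ is thus strictly monotone while $x_j$ crosses a small fixed neighbourhood of a zero of $v$. Elsewhere it has the sign of $v(x_j)$. So each zero of $v$ accounts for at most one change of sign of $(\delta_j)$. By Step 3, $v$ has at least $M$ zeros in $[0,2\pi)$.

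These zeros are the points where $\arg\Psi\equiv\gamma+\pi/2\pmod\pi$. The integral of their number over $\gamma\in[0,\pi)$ equals the total variation of $\arg\Psi$ on $[0,2\pi]$. This proves (4). ∎

### 3.3 Main inequality

**Theorem 1.** *Let $m,d\ge1$ and $n=m+d$. Let $F$ and $w$ be holomorphic near the closed unit disc, with $w$ free of zeros there. Suppose that*

$$
F^{(m)}=R\,w,
$$

*where $R$ is a non-zero polynomial of degree less than $d$. If $F$ has at least $n$ zeros in the closed disc, counted with multiplicity, then*

$$
\int_0^{2\pi}\left|\frac n2+\operatorname{Re}\frac{\zeta w'(\zeta)}{w(\zeta)}\right|d\theta\ \ge\ (n+2)\,\pi
\qquad(\zeta=e^{i\theta}). \tag{7}
$$

*Proof.* We may assume that $F$ and $R$ have no zeros on the unit circle. Otherwise we apply the result to $F(\tau\zeta)$, with $\tau>1$ close to $1$, and let $\tau\downarrow1$.

Since $F$ has at least $n$ zeros, Lemma 1 gives

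$$
\int_0^{2\pi}|(\arg\Psi)'|\,d\theta\ \ge\ (n+d+1)\,\pi. \tag{8}
$$

A zero $\xi$ of $R$ contributes to $(\arg\Psi)'$ the term

$$
\operatorname{Re}\frac{\zeta}{\zeta-\xi}=\frac12+\frac{1-|\xi|^2}{2|\zeta-\xi|^2}.
$$

The last fraction is, up to sign, one half of a Poisson kernel. Its absolute value has integral $\pi$, whether $\xi$ lies inside or outside the circle.

List these fractions as $\kappa_1,\dots,\kappa_{\deg R}$, and put $\kappa_l=-1/2$ for $\deg R<l\le d-1$. Since $(m+1)/2+(d-1)/2=n/2$, we obtain

$$
(\arg\Psi)'=\frac n2+\operatorname{Re}\frac{\zeta w'}{w}+\sum_{l=1}^{d-1}\kappa_l,
\qquad \int_0^{2\pi}|\kappa_l|\,d\theta=\pi .
$$

The triangle inequality and (8) now give (7). ∎

Inequality (7) depends neither on the zeros of $R$ nor on the way in which $n$ is split into $m$ and $d$. For $m=d=1$ it reduces to Paatero's univalence criterion for functions of boundary rotation less than $4\pi$. The case $d=1$ with $\operatorname{Re}(\zeta w'/w)>-n/2$ also follows from the convolution theory of prestarlike functions due to Suffridge and Ruscheweyh [16].

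**Corollary 1.** *Let $t>0$ and $m+d=n\ge2$, with $m,d\ge0$. Let $p$ and $q$ be complex polynomials, not both zero, with $\deg p<d$ and $\deg q<m$. Then $p(s)e^{ts}-q(s)$ has at most $n-1$ zeros, counted with multiplicity, in any closed disc of radius $\rho<L_n/t$.*

*Proof.* The claim is clear if $p=0$ or $q=0$. Otherwise $m,d\ge1$, and the $m$th derivative of the function is $e^{ts}(t+d/ds)^mp$. The polynomial factor has the same degree as $p$.

Write the points of the disc as $s=\sigma+\rho\zeta$, and apply Theorem 1 with $w=e^{\rho t\zeta}$. If there were $n$ zeros, we would have

$$
\int_0^{2\pi}\left|\tfrac n2+\rho t\cos\theta\right|d\theta\ge(n+2)\pi .
$$

For $\rho t\le n/2$ the integral equals $n\pi$. For $\rho t=n/(2\cos\beta)$, with $0<\beta<\pi/2$, it equals $n\pi+2n(\tan\beta-\beta)$. The inequality therefore forces $\beta\ge\beta_n$, that is, $\rho t\ge L_n$. ∎

In particular, rational interpolation of $e^s$ of any type $(a,b)$ with $a+b\ge1$ is normal whenever the $a+b+1$ nodes lie in a disc of radius less than $L_{a+b+1}$. Here normal means that the numerator and the denominator have full degree. Claeys and Wielonsky [17] obtained normality for large $a=b$ and nodes of modulus $O(a^{1-\alpha})$, $\alpha>0$.

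## 4. Free choice of the sampling instants

### 4.1 A sufficient condition for arbitrary order

**Theorem 2.** *Under assumptions* (i) *and* (ii), *any instants $t_1<\dots<t_n$ with*

$$
t_n-t_1<L_n/\rho
$$

*are admissible.*

*Proof.* Let

$$
h(t)=\frac1{2\pi i}\oint\frac{e^{ts}}{P(s)}\,ds
$$

be the impulse response of $1/P$, the contour enclosing all the poles. The functions $h,h',\dots,h^{(n-1)}$ are real solutions of $P(D)y=0$. Their successive Wronskians are

$$
W_d(t)=\det\bigl[h^{(j+l)}(t)\bigr]_{0\le j,l<d}\qquad(1\le d\le n).
$$

Suppose that $W_d(t)=0$ for some $t>0$. A null vector of the matrix gives a non-zero polynomial $p$, of degree less than $d$, such that

$$
\oint s^j\,\frac{p(s)e^{ts}}{P(s)}\,ds=0\qquad(0\le j<d). \tag{9}
$$

Let $q$ be the Hermite interpolant, of degree less than $n$, of $p(s)e^{ts}$ at the zeros of $P$. Then $(pe^{ts}-q)/P$ is entire, so (9) also holds with $q$ in place of $pe^{ts}$. This means that $q/P=O(s^{-d-1})$ at infinity, and hence $\deg q<n-d$.

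The function $pe^{ts}-q$ has at least $n$ zeros in the disc of assumption (ii). By Corollary 1, $t\ge L_n/\rho$.

None of the $W_d$ therefore vanishes on $(0,L_n/\rho)$, and (3) holds on this interval. Every non-zero real solution has at most $n-1$ zeros there. By time invariance, the same is true on every translate of the interval. ∎

The poles need not be enclosed in a single disc.

**Corollary 2.** *Let $P=P_0P_1\cdots P_r$, with real monic factors. Suppose that $P_0$ has only real zeros, and that for $l\ge1$ the factor $P_l$ has degree $n_l\ge2$ and its zeros lie in a disc of radius $\rho_l$. Then*

$$
\ell(P)\ge\min_{1\le l\le r}\,L_{n_l}/\rho_l .
$$

*Proof.* By the preceding proof, each $P_l(D)$ with $l\ge1$ has a factorization (3) on $(0,\min_l L_{n_l}/\rho_l)$. So does $P_0(D)$, since $D-\lambda=e^{\lambda t}De^{-\lambda t}$. Composing these gives a factorization (3) of $P(D)$. ∎

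### 4.2 Sharpness of the condition

**Theorem 3.** *For every $n\ge2$,*

$$
L_n\le\ell_n\le U_n .
$$

*Consequently $\ell_n=n/2+\Theta(n^{1/3})$ as $n\to\infty$.*

*Proof.* The lower bound is Theorem 2. For the upper bound we take $\rho=1$. The impulse response $h$ of $1/P$ has a zero of order $n-1$ at the origin and is positive for small $t>0$. We first choose $P$ so that, for every $\epsilon>0$, $h$ takes a negative value in $(0,U_n+\epsilon)$.

*Case 1: $n$ even.* Take $P=(s^2+1)^{n/2}$, the example considered in [7]. Then $h$ is a positive multiple of $t^\nu J_\nu(t)$, with $\nu=(n-1)/2$. It changes sign at $j_\nu=U_n$.

*Case 2: $n$ odd.* Take $P=(s+1)(s^2+1)^{(n-1)/2}$ and $\nu=n/2\ge3/2$. Then $e^th(t)$ is a positive multiple of

$$
\int_0^t e^x x^{\nu-1}J_{\nu-1}(x)\,dx=\int_0^t\frac{e^x}{x}\,\bigl(x^\nu J_\nu(x)\bigr)'\,dx .
$$

At $t=j_\nu=U_n$, integration by parts turns this into

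$$
-\int_0^{j_\nu}(x-1)\,\chi(x)\,dx,\qquad \chi(x)=e^x x^{\nu-2}J_\nu(x).
$$

Here $j_\nu>2$, and $\chi>0$ on $(0,j_\nu)$. On $(0,2)$ the alternating power series of the Bessel functions give

$$
\frac{J_{\nu+1}(x)}{J_\nu(x)}\le\frac{x/(2\nu+2)}{1-x^2/(4\nu+4)}\le\frac23 .
$$

Therefore $\chi'/\chi=1+(2\nu-2)/x-J_{\nu+1}/J_\nu>0$ on $(0,2)$, and so $\int_0^2(x-1)\chi\,dx>0$. The integrand is also positive on $(2,j_\nu)$. Hence $h(U_n)<0$.

In both cases the multiple zero at the origin must be separated into distinct instants. For small $\eta>0$, let $h_\eta$ be the solution with divided differences

$$
h_\eta[0,\eta,\dots,j\eta]=h^{(j)}(0)/j!\qquad(0\le j<n).
$$

As $\eta\to0$ these conditions tend to the initial conditions of $h$. Thus $h_\eta$ exists for small $\eta$ and converges to $h$ locally uniformly. It vanishes at $0,\eta,\dots,(n-2)\eta$. It has a further zero between two fixed points of $(0,U_n+\epsilon)$ at which $h$ has opposite signs. This proves $\ell(P)\le U_n$.

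Finally, the expansion $\tan\beta-\beta=\beta^3/3+O(\beta^5)$ and the classical formula $j_\nu=\nu+1.8557\ldots\nu^{1/3}+O(1)$ give

$$
L_n=\frac n2+\frac{(3\pi)^{2/3}}{4}\,n^{1/3}+O(1),\qquad
U_n=\frac n2+1.472\ldots\, n^{1/3}+O(1). \qquad ∎
$$

### 4.3 Comparison with the classical interval

Table 1 compares the bounds. At each order shown, $L_n$ is within about 6% of the best possible value.

**Table 1.** Interval lengths for plants with poles in a disc of radius 1.

| $n$ | 4 | 6 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| Classical guarantee [2] | 3.14 | 3.14 | 3.14 | 3.14 | 3.14 |
| Guarantee $L_n$ | 4.23 | 5.43 | 7.75 | 13.3 | 55.3 |
| Upper bound $U_n$ | 4.49 | 5.76 | 8.18 | 13.9 | 56.6 |

For an individual plant whose poles are spread mainly along the real axis, $\pi/\omega$ may exceed $L_n/\rho$. The larger of the two lengths can always be used, and Corollary 2 allows distant real poles to be left out of the disc.

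In terms of the periods $T_k=t_k-t_{k-1}$, the model (1) is valid whenever

$$
T_{k-1}+\dots+T_{k-n+1}<L_n/\rho .
$$

No separate restriction is placed on any one period. Since $L_n>n/2$, it suffices that the mean of these periods be at most $1/(2\rho)$. By Theorem 3, a mean of at most $c/\rho$ with $c>1/2$ is insufficient at every sufficiently large order.

## 5. The periodic case with lost samples

### 5.1 A sufficient condition

Suppose that the plant is sampled periodically, but that some samples are lost. Let $A(z)$ be the real monic characteristic polynomial, of degree $n\ge2$, of the discrete model. Let $v_t\in\mathbb R^n$ be the coefficient vector of the remainder of $z^t$ modulo $A$, in the basis $1,z,\dots,z^{n-1}$.

The free responses are exactly the linear functionals of $v_t$. Hence the samples at integers $t_1<\dots<t_n$ determine the free response if and only if $\det[v_{t_1},\dots,v_{t_n}]\ne0$.

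**Theorem 4.** *Suppose that the zeros of the real polynomial $A$ lie in the disc $|z-c|\le\varepsilon c$, where $c>0$ and $0<\varepsilon<1$. Let $E$ be a positive integer with*

$$
E\le\frac{n\,(1-\varepsilon)}{2\varepsilon}. \tag{10}
$$

*Then $\det[v_{t_1},\dots,v_{t_n}]>0$ whenever $0\le t_1<\dots<t_n<n+E$. Thus any $E$ out of $n+E$ consecutive samples may be lost.*

*Proof.* Consider first the patterns with a single gap,

$$
\{0,\dots,m-1\}\cup\{m+l,\dots,n-1+l\},\qquad 0\le m<n,\quad 1\le l\le E. \tag{11}
$$

If the determinant of such a pattern vanishes, then $A$ divides a non-zero polynomial $F=q+z^{m+l}p$, with $\deg q<m$ and $\deg p<n-m$. Clearly $p\neq0$. The case $m=0$ is impossible, because $A(0)\ne0$.

For $m\ge1$ we have $F^{(m)}=z^lR$, with $\deg R=\deg p$. Put $z=c(1+\varepsilon\zeta)$ and $w=(1+\varepsilon\zeta)^l$. On the unit circle, (10) gives

$$
\operatorname{Re}\frac{\zeta w'}{w}\ge-\frac{l\,\varepsilon}{1-\varepsilon}\ge-\frac n2 .
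$$

The left-hand side has mean zero, so the integral in (7) equals $n\pi$. This contradicts Theorem 1.

The determinants of the patterns (11) are therefore non-zero. To find their sign, contract all the zeros of $A$ linearly to $c$. The hypotheses are preserved, and the determinants remain real and vary continuously. For $A=(z-c)^n$ they equal

$$
\det\Bigl[\tbinom{t_j}{r}c^{\,t_j-r}\Bigr]_{0\le r<n,\ 1\le j\le n},
$$

which is a positive multiple of a Vandermonde determinant. Hence they are positive.

For arbitrary patterns, form the $n\times E$ matrix $X$ in which $X_{rj}$ is $(-1)^{r-1}$ times the coefficient of $z^{n-r}$ in $v_{n-1+j}$. The vectors $v_0,\dots,v_{n-1}$ form the identity matrix. By Laplace's expansion, the minor of $X$ with rows $I$ and columns $J$ equals the determinant of the pattern

$$
\bigl(\{0,\dots,n-1\}\setminus\{n-r:r\in I\}\bigr)\cup\{n-1+j:j\in J\}.
$$

Every pattern other than $\{0,\dots,n-1\}$ arises in this way.

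We use the criterion of Gasca and Peña [18]: all minors of a matrix are positive if this holds for the minors with consecutive rows and consecutive columns that include the first row or the first column. Those minors of $X$ correspond to patterns of the form (11), and the theorem follows. ∎

### 5.2 Sharpness of the condition

The coefficient of $n$ in (10) cannot be increased. Fix $\varepsilon$ and a number $\gamma>(1-\varepsilon)/(2\varepsilon)$. For even $n$, put $E=\lfloor\gamma n\rfloor$, and give $A$ the zeros $c\cos\alpha\;e^{\pm i\alpha}$, each with multiplicity $n/2$, where $0<\alpha<\pi/2$. Their distance from $c$ is $c\sin\alpha$.

The determinant of the pattern $\{0,\dots,n-2,\,n-1+E\}$ is the complete homogeneous symmetric polynomial of degree $E$ in the zeros. By the generating function of the Gegenbauer polynomials, it equals

$$
(c\cos\alpha)^E\,C_E^{(n/2)}(\cos\alpha).
$$

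If $E\to\infty$ and $\nu/(E+\nu)\to b\in(0,1)$, the largest zero of $C_E^{(\nu)}$ tends to $\sqrt{1-b^2}$ [19]. Take $\cos\alpha$ to be this zero, with $\nu=n/2$. Then

$$
\sin\alpha\to\frac1{1+2\gamma}<\varepsilon .
$$

For all large even $n$ the zeros thus lie in the prescribed disc, and a run of $E$ lost samples makes the determinant vanish.

## 6. Conclusions

For real plants of order $n$ with poles in a disc of radius $\rho$, the longest interval in which $n$ sampling instants can always be chosen freely has length $(n/2+\Theta(n^{1/3}))/\rho$. The sufficient condition involves only the order, the radius and the total span of the instants, so no determinant has to be evaluated. Its discrete counterpart gives the asymptotically sharp number of periodic samples that may be lost, for poles in a disc in the open right half-plane.

A gap of order $n^{1/3}$ remains between $L_n$ and $U_n$. It is natural to conjecture that $\ell_n=U_n$ for even $n$, so that repeated undamped oscillators are exactly the worst plants. This is not proved here.
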